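# How Many Subjects Is a Voxel Worth? Minimax Rates for Image-on-Scalar Regression with Neural Network Individual Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaging studies measure many voxels on few subjects, and a basic question is whether voxels can substitute for subjects. The known minimax rates suggest that they cannot: with $M$ heterogeneous subjects, a term $1/M$ remains however large the number of voxels $V$ is. We answer the question when the individual effects are independent random ReLU networks. For one hidden layer with output weights of sizes $s_1\ge s_2\ge\cdots$, and images of dimension $K\le3$, the minimax cost of heterogeneity is

$$\frac1M\,\min_{N\ge1}\Big\{\sum_{j>N}s_j^2+\frac{N^{1+3/K}}{V}\Big\}.$$

This holds up to a factor $V^\varepsilon$, for every weight sequence, once $M$ exceeds a constant depending on $\varepsilon$. The effective sample size thus ranges from $M$ to $MV$ among models with identical covariance, whereas every linear estimator is confined to $M$. Three subjects can suffice for the optimal exponent. For deep individual effects of fixed architecture, the effective sample size is at least $MV^{1-\varepsilon}$.

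## 1 Introduction

Image-on-scalar regression writes each subject's image as the sum of covariate effects, an individual effect, and noise. Zhang, Li, Sripada and Kang [1] represent both kinds of effects by neural networks of the spatial coordinate. They state error bounds in which $MV$ acts as the sample size, so that a study with a fixed number of subjects becomes accurate as its resolution increases.

There are three obstacles to such a conclusion. First, an individual effect is shared by all voxels of a subject. The voxelwise least squares image contains an average of $M$ individual effects, which does not shrink with $V$. Second, main effects may have sharp edges, so smoothness does not distinguish them from individual effects. Third, a wide ReLU network has kinks in almost every grid cell, so there is no clean region from which to extrapolate.

**Main contribution.** We determine how far resolution overcomes these obstacles, by proving matching upper and lower bounds for the formula in the abstract. In three dimensions, an individual effect with $R$ equally weighted neurons can be removed when $R\le V^{1/2-\varepsilon}$, while no polynomial gain is possible when $R\ge V^{1/2}$. Weights of size $j^{-\gamma}$ give the effective sample size $MV^{(2\gamma-1)/(2\gamma+1)}$. The estimator uses fine-scale differences between subjects to reconstruct the coarse shape of each individual effect. It needs no smoothness of the main effects and need not know the weight distribution. We also prove a nearly $MV$ bound for deep individual effects, and a bound on the selection error.

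## 2 Related work

Spatially varying coefficient models with jumps were developed in [2]. For the mean of discretely observed random functions, Cai and Yuan [3] showed that the minimax risk levels off at $1/M$ under dense sampling. The same term appears in the theory of deep networks for repeated measurements [4, 5]. In particular, Li [5] obtains the rate $M^{-1}+(MV)^{-2p/(2p+K)}$, up to logarithms, for $p$-smooth means under random design. These lower bounds allow individual effects such as random intercepts. We show that the term $1/M$ is not determined by the covariance of the individual effects, and we find what replaces it in the network model of [1].

The closest statistical precedent is that the drift of a non-Gaussian stable Lévy process is estimable from one path on a fixed interval [6, 7]. Those results concern finitely many parameters and noiseless independent increments. Here the target is an arbitrary sparse image, the data are noisy, and each neuron affects an entire half-space. Separating a common component from sparse individual components also appears in distributed compressed sensing [8] and in the median-of-gradients method of Weiss [9].

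Wide random networks have Gaussian limits [10]. Parhi et al. [11] describe random shallow ReLU networks as non-Gaussian processes driven by impulses in the Radon domain, building on [12]. We use this viewpoint, and our test functions are localized ridgelets [13]. The lower bound uses the leverage argument for random features of Bach [14]. The control of kinks in deep networks follows Hanin and Rolnick [15].

## 3 Method

### 3.1 Image-on-scalar regression

Let $K\in\{1,2,3\}$. The region of interest is $\mathcal D_0=[-1,1]^K$, and the field of view is $\mathcal D=[-1-\eta,1+\eta]^K$ for a fixed $\eta\in(0,1]$. At each voxel $d\in\mathcal D\cap n^{-1}\mathbb Z^K$ we observe

$$y_m(d)=x_m^\top\beta(d)+\alpha_m(d)+\epsilon_m(d),\qquad m=1,\dots,M, \tag{1}$$

with fixed covariates $x_m\in\mathbb R^Q$. Let $V=(2n+1)^K$ be the number of voxels in $\mathcal D_0$, and let $\|f\|_V^2$ be the average of $f^2$ over them. Fix $C_0\ge1$.

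**Condition 1.** We have $|x_m|\le C_0$. There are $M'\ge M/C_0$ disjoint groups of at most $C_0$ subjects, whose design matrices $X_g$ satisfy $X_g^\top X_g\succeq C_0^{-2}I$. The $\epsilon_m(d)$ are independent centered Gaussian variables with variances at most $\sigma^2$, and are independent of the individual effects.

**Condition 2.** Each component $\beta_q$ is nonzero at no more than $V/3$ voxels of $\mathcal D_0$.

In the one-sample problem, where $x_m=1$, the groups are single subjects. The support of $\beta_q$ is unknown, and sparsity is used only to identify the affine part of $\beta_q$.

For $w=(\omega,b)$, write $\varphi_w(d)=(\omega^\top d-b)_+$. Let $\pi$ be the uniform law on $\mathbb S^{K-1}\times[-6,6]$.

**Definition 1.** A *profile* is a sequence $s_1\ge s_2\ge\cdots\ge0$ with $\sum_js_j^2\le1$. The class $\mathcal P(s)$ consists of the joint laws of

$$\alpha_m=\sum_{j\ge1}a_{mj}\varphi_{w_{mj}},\qquad m=1,\dots,M,$$

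under the following requirements. The pairs $(a_{mj},w_{mj})$ are independent. Each $w_{mj}$ has density at most $C_0$ with respect to $\pi$. Given $w_{mj}$, the weight $a_{mj}$ is symmetric, with fourth moment at most $3s_j^4$.

The law $P_s\in\mathcal P(s)$ has independent $w_{mj}\sim\pi$ and $a_{mj}\sim\mathcal N(0,s_j^2)$. All $P_s$ with $\sum_js_j^2=1$ have the same covariance function.

### 3.2 Removing neural network individual effects

Fix $q$ and an integer $r\ge1$. Voxelwise least squares within group $g$ gives an image

$$\bar y_g=\beta_q+\bar\alpha_g+\bar\epsilon_g,\qquad \bar\alpha_g=\sum_{m\in g}\xi_m\alpha_m,\qquad \sum_{m\in g}\xi_m^2\le C_0^2 .$$

Form $\lfloor M'/(2r+1)\rfloor$ disjoint batches of groups, labeled $g=0,\dots,2r$ within each batch. We estimate $\bar\alpha_0$, up to an affine function, from the differences $\bar y_0-\bar y_g$. These do not involve $\beta$.

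Up to an affine function, $\varphi_w$ equals $|\omega^\top d-b|/2$. We therefore also regard $w$ as the hyperplane $\{\omega^\top d=b\}$. Put

$$\mu=(\mu_0,\dots,\mu_{2r}),\qquad \mu_g=\sum_{m\in g}\sum_j\xi_ma_{mj}\delta_{w_{mj}}.$$

Integrals of bounded functions against $\mu_g$ denote the corresponding almost surely convergent series.

**Cells.** The tuning parameters are an integer $1\le N\le2V^{1/2}$ and a number $0<\delta\le1/(14r+14)$. Set

$$\Lambda=V^\delta,\qquad h_0=N^{-1/K}\Lambda^{-2r-2}.$$

We use the scales $h=h_0,h_0/2,\dots,h_*$, where $h_*\in[1/n,2/n)$.

Let $\mathcal H$ be the set of hyperplanes meeting $\mathcal D_1=[-1-\eta/2,1+\eta/2]^K$. For $c\in\mathcal H$, choose orthonormal coordinates $(u,t)\in\mathbb R^{K-1}\times\mathbb R$ with origin in $c\cap\mathcal D_1$ and $c=\{t=0\}$. Give the hyperplane $\{t=z_0+z'^\top u\}$ the coordinates $z=(z_0,z')\in\mathbb R^K$, and put $B_c(H)=\{|z|\le H\}$. On $B_c(1)$, these charts and their inverses have derivatives bounded uniformly in $c$.

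Fix a smooth function $\zeta$ supported in $\mathcal H$ and equal to one on the hyperplanes meeting $\mathcal D_0$. At each scale, take a maximal $c_1h$-separated set $\mathcal C_h\subset\mathcal H$, with $c_1$ a small constant, and call its elements cells. The usual partition of unity gives $\zeta=\sum_{c\in\mathcal C_h}\zeta_c$, where $\zeta_c$ is supported in $B_c(h)$ and has $k$th derivatives $O(h^{-k})$. Note that $|\mathcal C_h|=O(h^{-K})$.

Let $\varsigma_h$ be the convolution of $|x|/2$ with a fixed smooth even density rescaled to $[-h,h]$. Put $p_{h_0}=\varsigma_{h_0}$, and $p_h=\varsigma_h-\varsigma_{2h}$ for $h<h_0$. The contribution of $c\in\mathcal C_h$ at $d\in\mathcal D_0$ is

$$T_{c,d}(\mu)=\int\zeta_c(w)\,p_h(\omega^\top d-b)\,d\mu_0(w). \tag{2}$$

**Probes.** For a multi-index $\nu\in\mathbb N_0^K$ with $|\nu|<2r$, take a smooth $\Omega_\nu$ supported in $\{|u|\le\eta/8\}$, with moments chosen so that

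$$\int\Omega_\nu(u)(z_0+z'^\top u)^{|\nu|}\,du=z^\nu.$$

When $K=1$, take $\Omega_\nu=1$. Let $J=\lceil20/\delta\rceil$. Multiply $k!\,x^{k+J}/(k+J)!$ by a smooth cutoff equal to one on $[-2,2]$ and supported in $[-3,3]$, and let $\Gamma_k$ be the $J$th derivative of the product. Thus $\Gamma_k(x)=x^k$ on $[-2,2]$. For $0\le i\le2r$, define

$$G_{c,i,\nu}(u,t)=\Omega_\nu(u)\,\Gamma_{|\nu|}\big(t/(h\Lambda^i)\big).$$

Write $\mathsf RG(w)$ for the integral of $G$ over the hyperplane $w$, $\Delta$ for the Laplacian, and $\mathsf I$ for multilinear interpolation from the voxels. Define two vectors, indexed by $i$, $\nu$ and $g=1,\dots,2r$:

$$Z_c=\Big(\int\Delta G_{c,i,\nu}\;\mathsf I(\bar y_0-\bar y_g)\Big),\qquad A_c(\mu)=\Big(\int_{B_c(h\Lambda^{i+1})}\mathsf RG_{c,i,\nu}\,d(\mu_0-\mu_g)\Big).$$

The first is observed, and the second is its idealized value.

**Estimation.** Let $\mathcal M$ be the set of tuples $(\mu'_0,\dots,\mu'_{2r})$ of signed atomic measures with at most $r$ atoms in total. Put $L=\Lambda^{4r^2}$. Let $\lambda_c(d)=1$ at scale $h_0$, and $\lambda_c(d)=h\,\mathbf 1\{\operatorname{dist}(d,c)\le\Lambda h\}$ at the finer scales. Define

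$$F_{c,d}(x)=\tfrac12\inf_{\mu'\in\mathcal M}\big\{T_{c,d}(\mu')+L\lambda_c(d)|x-A_c(\mu')|\big\}+\tfrac12\sup_{\mu'\in\mathcal M}\big\{T_{c,d}(\mu')-L\lambda_c(d)|x-A_c(\mu')|\big\}.$$

This is the midpoint of McShane's two Lipschitz extensions [16]. Let $S_h$ be coordinatewise soft thresholding at $\tau_h=\Lambda^{3r+3}h^{-3/2}V^{-1/2}$, and set

$$\hat\alpha(d)=\sum_{c\in\mathcal C_{h_0}}F_{c,d}(Z_c)+\sum_{h<h_0}\sum_{c\in\mathcal C_h}F_{c,d}(S_hZ_c). \tag{3}$$

**Algorithm.** Let $\Pi$ be the $\|\cdot\|_V$-orthogonal projection onto the complement of the affine functions. Let $\mathcal F$ be any finite class of candidate main effects, such as deep networks with quantized weights.

1. Compute (3) in each batch. Let $\tilde\beta$ be the average of $\bar y_0-\hat\alpha$ over the batches.
2. Choose $\hat f\in\mathcal F$ to minimize $\|\Pi(\tilde\beta-f)\|_V$.
3. Choose $\hat\beta_q$ to minimize $\|\Pi(\hat f-f)\|_V$ over images $f$ with at most $V/3$ nonzero voxels.

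**Selection.** Given a threshold $\rho_0>0$, select the voxels with $|\hat\beta_q(d)|>\rho_0$.

### 3.3 Theoretical properties

Theorem 1 bounds the risk of this estimator. Theorem 2 gives the matching lower bound and shows that linear estimators gain nothing from resolution. Theorem 3 treats deep individual effects, and Corollary 4 treats selection. The proofs are in the Supplementary Materials.

All statements hold for $V\ge V_0$. The constants $V_0$, $C$ and $c_0>0$ may depend on $K,\eta,C_0,\sigma,r,\varepsilon$ and the function $\phi$ below. They do not depend on $M$, $V$, $s$ or $\mathcal F$.

**Definition 2.** Put $\kappa=1+3/K$ and $\operatorname{tail}_r(N)=\sum_js_j^2\min(1,j/N)^r$. Define

$$\mathcal E=\min_{N\ge1}\Big\{\sum_{j>N}s_j^2+\frac{N^\kappa}V\Big\},\qquad \mathcal E_r=\min_{N\ge1}\Big\{\operatorname{tail}_r(N)+\frac{N^\kappa}V\Big\},$$

$$\psi(\mathcal F,MV)=\min_{f\in\mathcal F}\|f-\beta_q\|_V^2+\frac{\log(2|\mathcal F|)}{MV}.$$

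Thus $\psi$ is the usual error bound for fitting $\mathcal F$ to $MV$ observations with no individual effects.

**Theorem 1.** *Assume Conditions 1 and 2 with $M'\ge2r+1$, and fix $\varepsilon>0$. There are $\delta=\delta(r,\varepsilon)$ and $N=N(s,V,r)$ such that, for every law in $\mathcal P(s)$,*

$$\mathbb E\|\hat\beta_q-\beta_q\|_V^2\le C\Big\{\psi(\mathcal F,MV)+V^\varepsilon\,\frac{\mathcal E_r}{M}\Big\}. \tag{4}$$

*With a data-driven $N$ that does not use $s$, the same bound holds for the loss restricted to an event of probability at least $1-V^{-\varepsilon/4}$. Moreover, $\mathcal E\le\mathcal E_r\le CV^{\kappa/r}\mathcal E$.*

**Theorem 2.** *Let $\phi\ne0$ be smooth and compactly supported in the interior of $\mathcal D_0$. Suppose that $|x_m|\le C_0$, the noise variance is $\sigma^2>0$, and the individual effects have law $P_s$. Let $\beta_q=\theta\phi$, with the other components zero. Then every estimator satisfies*

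$$\sup_{0\le\theta\le1}\mathbb E\|\hat\beta_q-\beta_q\|_V^2\ge\frac{c_0}{(\log V)^\kappa}\,\frac{\mathcal E}{M}.$$

*For estimators linear in the images, the right side can be replaced by $c_0M^{-1}\sum_js_j^2$.*

**Remark.** Take $r\ge\kappa/\varepsilon$. The two theorems then identify the cost of heterogeneity as $\mathcal E/M$, up to a factor $V^{2\varepsilon}$ and logarithms, uniformly over profiles. We call $M/\mathcal E$ the effective sample size. The linear estimators include mass univariate analysis, as well as kernel, spline and Gaussian process smoothers with fixed tuning.

**Theorem 3.** *Assume Conditions 1 and 2. Suppose the $\alpha_m$ are independent, each $\alpha_m$ has the same law as $-\alpha_m$, and all belong to a known class of functions bounded by $C_0$ with pseudo-dimension at most $p_0\ge1$. Suppose that, for a known $A_0\ge1$ and every cube $I\subset\mathcal D_0$,*

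$$\Pr(\alpha_m\text{ is not affine on }I)\le A_0\operatorname{side}(I). \tag{5}$$

*If $r\ge10/\varepsilon$ and $M'\ge2r+1$, then some estimator satisfies*

$$\mathbb E\|\hat\beta_q-\beta_q\|_V^2\le C\Big\{\psi(\mathcal F,MV)+\frac{V^\varepsilon A_0^4\,p_0}{MV}\Big\}. \tag{6}$$

**Remark.** Consider a ReLU network of any fixed architecture, with bounded parameters and a sign-symmetric output layer. Suppose each hidden bias has bounded conditional density given the other parameters. The network is affine on $I$ unless some pre-activation vanishes there. Pre-activations are Lipschitz, so each does so with probability $O(\operatorname{side}(I))$, and (5) holds. The pseudo-dimension is finite by [17]. Such individual effects therefore have effective sample size at least of order $MV^{1-\varepsilon}$.

**Corollary 4.** *In the setting of Theorem 1 or 3, suppose $|\beta_q|\ge2\rho_0$ wherever it is nonzero. Let $\mathcal R$ be the right side of (4) or (6), respectively. Then, for every $x>0$,*

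$$\Pr\Big[\frac1V\#\big\{d:\operatorname{sign}\big(\hat\beta_q(d)\mathbf 1\{|\hat\beta_q(d)|>\rho_0\}\big)\ne\operatorname{sign}\beta_q(d)\big\}\ge x\Big]\le\frac{\mathcal R}{x\rho_0^2}.$$

## 4 Examples

Table 1 evaluates Definition 2 for profiles with $\sum_js_j^2=1$. The individual effects in all rows have the same covariance.

**Table 1: Effective sample sizes, up to factors $V^\varepsilon$.**

| Profile | Order of $\mathcal E$ | Effective sample size |
|---|---|---|
| Fixed finite width | $1/V$ | $MV$ |
| $s_j\propto j^{-\gamma}$, $\gamma>1/2$ | $V^{-\rho}$, with $\rho=\dfrac{2\gamma-1}{2\gamma+3/K}$ | $MV^\rho$ |
| $R$ equal weights, $R\le V^{1/\kappa}$ | $R^\kappa/V$ | $MV/R^\kappa$ |
| $R$ equal weights, $R\ge V^{1/\kappa}$ | $1$ | $M$ |

For the power law and $r\ge2\gamma-1$, we have $\operatorname{tail}_r(N)=O(N^{1-2\gamma}\log(2N))$. Hence $2\lceil2\gamma-1\rceil+1$ groups attain the exponent $\rho$, whatever $\varepsilon$ is. In the one-sample problem with $\gamma\le1$, three subjects suffice.

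Now let $\beta_q$ range over a Hölder ball of smoothness $p$, with support in a fixed small ball. A sup-norm net $\mathcal F$ gives $\psi=O((MV)^{-2p/(2p+K)})$. For $M\le V^{p/K}$, this is also the standard lower bound when the individual effects are known [18]. With that many groups, the minimax risk under the power law is therefore

$$V^{o(1)}\Big\{(MV)^{-2p/(2p+K)}+\frac1{MV^{\rho}}\Big\}.$$

## 5 Discussion

Resolution removes the neurons of an individual effect that it can resolve. Resolving $N$ of them costs $N^{1+3/K}/V$, and the remainder must be averaged over subjects. The sample size $MV$ proposed in [1] and the classical sample size $M$ are the two ends of this tradeoff.

The bounds determine exponents, but not logarithmic factors. The dependence on network size in Theorem 3 is not claimed to be sharp. The estimator is built for the proof: its constants are large, and we have not tested it numerically.

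## Broader Impact

These results do not justify small imaging studies in general. The gain depends on non-Gaussian structure that a covariance estimate cannot reveal, and on the noise per voxel remaining bounded as resolution increases. Both assumptions would need checking in an application.

# Supplementary Materials

We use two elementary facts repeatedly. A slab of width $x$ contains a fraction $O(x+1/n)$ of the voxels, as one sees by counting along the coordinate axis closest to its normal. Since $K\le3$, we have $n^{-3}\le C/V$ and $\kappa\ge2$.

We write $X\lessapprox Y$ if $X\le C\Lambda^{C_r}Y$, where the exponent $C_r$ depends only on $r$. The constant $C$ may also depend on $\delta$.

## S1 The final regression step

**Lemma 1.** *Suppose that, in each batch, $\hat\alpha$ is an odd function of the differences $\bar y_0-\bar y_g$ and $\mathbb E\|\Pi(\hat\alpha-\bar\alpha_0)\|_V^2\le e$. Let $\bar e$ be the average of $\Pi(\bar\alpha_0-\hat\alpha)$ over the batches. Then $\mathbb E\|\bar e\|_V^2\le Ce/M$, and*

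$$\|\hat\beta_q-\beta_q\|_V^2\le C(Y+\|\bar e\|_V^2),$$

*where $Y\ge0$ does not depend on $\hat\alpha$ and $\mathbb EY\le C\psi(\mathcal F,MV)$. The displayed inequality holds for any $\hat\alpha$.*

*Proof.* The individual effects and noise are jointly symmetric, so the batch errors have mean zero. They are independent, and there are at least $M/C$ batches. This gives the first claim.

We have $\Pi\tilde\beta=\Pi(\beta_q+\bar\epsilon)+\bar e$, where $\bar\epsilon$ has independent Gaussian coordinates of variance at most $C/M$. Let $f^*\in\mathcal F$ be closest to $\beta_q$. Let $u_f$ be $\Pi(f-f^*)$ normalized to unit length, or zero if that vector vanishes. The definition of $\hat f$ gives

$$\|\Pi(\hat f-f^*)\|_V^2\le2\langle\Pi(\tilde\beta-f^*),\Pi(\hat f-f^*)\rangle_V,$$

and hence

$$\|\Pi(\hat f-f^*)\|_V\le2\Big\{\|\beta_q-f^*\|_V+\|\bar e\|_V+\max_f|\langle\bar\epsilon,u_f\rangle_V|\Big\}. \tag{7}$$

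The Gaussian maximum has second moment at most $C\log(2|\mathcal F|)/(MV)$.

Put $D=\hat\beta_q-\beta_q$. Step 3 of the algorithm gives $\|\Pi D\|_V\le2\|\Pi(\hat f-\beta_q)\|_V$. The affine function $\ell=D-\Pi D$ equals $-\Pi D$ on at least $V/3$ voxels, namely those where $D=0$. If $\ell\ne0$, the slab bound shows that at most $V/6$ voxels satisfy $|\ell|\le c_0\sup_{\mathcal D_0}|\ell|$. Therefore $\|\ell\|_V\le C\|\Pi D\|_V$, and (7) completes the proof. ∎

## S2 Probes and local inversion

**Lemma 2.** *Let $c\in\mathcal C_h$, $H=h\Lambda^i$ and $G=G_{c,i,\nu}$.*

*(a) We have $|\mathsf RG|\le C$ everywhere and $|\mathsf RG|\le CV^{-20}$ outside $B_c(\Lambda H)$. On $B_c(H)$,*

$$\mathsf RG(z)=(1+|z'|^2)^{1/2}(z/H)^\nu .$$

*(b) For every $f\in L^2$,*

$$\sum_{c\in\mathcal C_h}\sum_{i,\nu}\Big(\int f\,\Delta G_{c,i,\nu}\Big)^2\le C\Lambda^{6r+3}h^{-3}\|f\|_{L^2}^2 .$$

*Proof.* (a) The function $G$ is bounded and has bounded support. On $B_c(H)$, we have $|z_0+z'^\top u|\le2H$ throughout the support of $\Omega_\nu$. The exact formula then follows from the definitions of $\Gamma_{|\nu|}$ and $\Omega_\nu$.

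Suppose $w\notin B_c(\Lambda H)$ passes within $3H$ of the support of $G$. We claim that its angle $\vartheta$ with $c$ satisfies $\sin\vartheta\ge\Lambda H/8$. Otherwise $|z'|\le\Lambda H/4$, and $w$ contains a point with $|t|\le6H$ and $|u|\le1$. This gives $|z|\le6H+\Lambda H/2\le\Lambda H$, a contradiction. When $K=1$, no such $w$ exists.

Choose a unit vector $e$ parallel to $w$ with $\partial_et=\sin\vartheta$. Write $\Gamma_{|\nu|}=\tilde\Gamma^{(J)}$ with $\tilde\Gamma$ compactly supported. Then

$$\Gamma_{|\nu|}(t/H)=(H/\sin\vartheta)^J\,\partial_e^J\{\tilde\Gamma(t/H)\}.$$

Integrating by parts $J$ times within $w$ gives $|\mathsf RG(w)|\le C\Lambda^{-J}\le CV^{-20}$.

(b) Fix $i,\nu$ and consider the Gram matrix of the functions

$$\Delta G_{c,i,\nu}=H^{-2}\Omega_\nu(u)\Gamma_{|\nu|}''(t/H)+\Delta\Omega_\nu(u)\,\Gamma_{|\nu|}(t/H).$$

Every entry is at most $CH^{-3}$ in absolute value. At most $C\Lambda^{6r+3}$ cells $c'$ lie in $B_c(\Lambda H)$.

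For any other $c'$, either the two supports are disjoint or the angle claim applies to $w=c'$. In the latter case, integrate by parts along $e$ as before. The normal coordinate of $c'$ is constant in that direction, so the entry is $O(H^{-4}V^{-20})$.

Since $H\ge1/V$ and $|\mathcal C_h|\le CV$, every absolute row sum is at most $C\Lambda^{6r+3}h^{-3}$. This bounds the operator norm of the Gram matrix. Summing over $i$ and $\nu$ proves (b). ∎

Put $v_h=\tau_h/\Lambda$, so that $v_h^2=\Lambda^{6r+4}h^{-3}/V$.

**Lemma 3.** *At each scale, $Z_c=A_c(\mu)+U_c+W_c$. The stacked vector $U=(U_c)$ satisfies $\mathbb E|U|^4\le v_h^4$. The stacked vector $W=(W_c)$ is centered Gaussian, is independent of the neurons, and has covariance at most $v_h^2I$.*

*Proof.* Let $W$ be the contribution of the noise. Its covariance bound follows from Lemma 2(b) and $\|\mathsf If\|_{L^2}^2\le Cn^{-K}\sum_df(d)^2$.

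The distribution $\Delta\varphi_w$ is surface measure on $w$, so $\int\varphi_w\Delta G=\mathsf RG(w)$. Interpolation reproduces affine functions. Thus $\mathsf I\varphi_w-\varphi_w$ is $O(1/n)$ and vanishes outside a slab of width $O(1/n)$, and its squared $L^2$ norm is at most $C/V$.

By both parts of Lemma 2, it follows that $U=\sum_{m,j}a_{mj}u_m(w_{mj})$, where $|u_m(w)|^2\le Cv_h^2/\Lambda$. Independent symmetric vectors $X_k$ satisfy

$$\mathbb E\Big|\sum_kX_k\Big|^4\le3\Big\{\sum_k(\mathbb E|X_k|^4)^{1/2}\Big\}^2.$$

The moment assumption now gives $\mathbb E|U|^4\le Cv_h^4/\Lambda^2\le v_h^4$. ∎

The next lemma requires no separation between neurons.

**Lemma 4.** *The function $F_{c,d}$ is finite, odd and $L\lambda_c(d)$-Lipschitz. For every $\mu'\in\mathcal M$, it satisfies $F_{c,d}(A_c(\mu'))=T_{c,d}(\mu')$.*

*Proof.* It suffices to show that every $D=\mu'-\mu''$, with $\mu',\mu''\in\mathcal M$, satisfies

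$$|T_{c,d}(D)|\le L\lambda_c(d)|A_c(D)|. \tag{8}$$

Indeed, the infimum and supremum defining $F_{c,d}$ are then finite Lipschitz extensions of the map $A_c(\mu')\mapsto T_{c,d}(\mu')$. Their midpoint is odd because $\mathcal M=-\mathcal M$.

The tuple $D$ has $2r+1$ components and at most $2r$ atoms, so some $D_g$ vanishes. If $D_0=0$, then (8) is trivial. Otherwise $g\ge1$, and the coordinates of $A_c(D)$ with this $g$ are integrals against $D_0$ alone.

One of the $2r+1$ shells $B_c(h\Lambda^{i+1})\setminus B_c(h\Lambda^i)$ contains no atom of $D_0$. For this $i$, put $H=h\Lambda^i$. Lemma 2(a) gives

$$\Big|\int_{B_c(H)}(z/H)^\nu(1+|z'|^2)^{1/2}\,dD_0\Big|\le|A_c(D)|,\qquad|\nu|<2r. \tag{9}$$

The integrand in (2) is supported in $B_c(h)$, and its $k$th derivatives are at most $C\lambda_c(d)h^{-k}$. At the finer scales, this holds because $p_h$ is supported in $[-2h,2h]$ and $|p_h^{(k)}|\le Ch^{1-k}$. Divide the integrand by $(1+|z'|^2)^{1/2}$ and regard it as a function $f$ of $z/H$ on the unit ball. Then

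$$\|f\|_{C^{2r-1}}\le C\lambda_c(d)\Lambda^{2r(2r-1)}.$$

Kergin's formula [19] states that, for any points $x_0,\dots,x_l$ of the ball, the polynomial

$$\sum_{k=0}^{l}\int_{\{\theta_j\ge0,\ \theta_0+\dots+\theta_k=1\}}\nabla^kf\Big(\sum_{j=0}^k\theta_jx_j\Big)[x-x_0,\dots,x-x_{k-1}]\,d\theta_1\cdots d\theta_k$$

agrees with $f$ at those points. Apply it to the rescaled atoms of $D_0$ in $B_c(H)$. Its degree is less than $2r$, and its coefficients are at most $C\|f\|_{C^{2r-1}}$. Hence (9) gives

$$|T_{c,d}(D)|\le C\lambda_c(d)\Lambda^{4r^2-2r}|A_c(D)|,$$

which implies (8) for large $V$. ∎

## S3 Proof of Theorem 1

We first prove that, in each batch,

$$\mathbb E\|\Pi(\hat\alpha-\bar\alpha_0)\|_V^2\lessapprox\operatorname{tail}_r(N)+N^\kappa/V. \tag{10}$$

**Step 1: The target.** By telescoping,

$$\sum_h\sum_{c\in\mathcal C_h}T_{c,d}(\mu)=\int\zeta(w)\,\varsigma_{h_*}(\omega^\top d-b)\,d\mu_0(w).$$

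The function $\varsigma_{h_*}(x)-|x|/2$ is $O(1/n)$ and is supported in $[-2/n,2/n]$. Since the weights are uncorrelated, replacing $\varsigma_{h_*}$ by $|x|/2$ changes the integral by a function with expected squared norm at most $C/V$. For every $w$, the function $\zeta(w)|\omega^\top d-b|/2-\varphi_w(d)$ is affine on $\mathcal D_0$. There are $O(\log V)$ scales, so it remains to bound the error at each scale by the right side of (10).

**Step 2: A sparse comparison in each cell.** Fix $h$ and put $B_c^*=B_c(h\Lambda^{2r+1})$. Both $A_c(\mu)$ and $T_{c,d}(\mu)$ depend only on the neurons in $B_c^*$. Each hyperplane lies in $\lessapprox1$ of these sets, and each set meets $\lessapprox1$ others. A given neuron lies in $B_c^*$ with probability at most $C/N$.

Order the neurons of the batch by $j$, breaking ties by $m$. Among those in $B_c^*$ with $j\le N$, keep the first $r$, or all of them if there are fewer. They form a tuple $\mu^c\in\mathcal M$. Call the other neurons in $B_c^*$ *omitted*, and let $o_c^2$ be the sum of their squared weights.

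A neuron with $j\le N$ is omitted at $c$ only if $r$ of its at most $Cj$ predecessors lie in $B_c^*$. Conditionally on that neuron, this has probability at most $C(j/N)^r$. Therefore

$$\sum_c\mathbb Eo_c^2\lessapprox\operatorname{tail}_r(N). \tag{11}$$

Given all $w_{mj}$ and $|a_{mj}|$, the signs of the weights are independent and uniform, and the choice of omitted neurons does not depend on them. Thus

$$\mathbb E|A_c(\mu-\mu^c)|^2\le C\,\mathbb Eo_c^2,\qquad\mathbb E\,T_{c,d}(\mu-\mu^c)^2\le C\lambda_c(d)^2\,\mathbb Eo_c^2. \tag{12}$$

By Lemma 4, for every $x$,

$$|F_{c,d}(x)-T_{c,d}(\mu)|\le L\lambda_c(d)|x-A_c(\mu^c)|+|T_{c,d}(\mu-\mu^c)|. \tag{13}$$

**Step 3: The coarsest scale.** Let $h=h_0$ and fix $d$. Let $\bar F_c$ be the expectation of $F_{c,d}(A_c(\mu)+W_c)$ over $W$ alone. The error at $d$ is $E_1+E_2+E_3$, where

$$\begin{aligned}
E_1&=\sum_c\{F_{c,d}(Z_c)-F_{c,d}(A_c(\mu)+W_c)\},\\
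E_2&=\sum_c\{F_{c,d}(A_c(\mu)+W_c)-\bar F_c\},\\
E_3&=\sum_c\{\bar F_c-T_{c,d}(\mu)\}.
\end{aligned}$$

The map $(x_c)\mapsto\sum_cF_{c,d}(x_c)$ is $L|\mathcal C_h|^{1/2}$-Lipschitz. Lemma 3 and the Gaussian Poincaré inequality therefore give

$$\mathbb EE_1^2+\mathbb EE_2^2\le2L^2|\mathcal C_h|v_h^2\lessapprox h_0^{-K-3}/V\lessapprox N^\kappa/V.$$

The summand of $E_3$ at $c$ is an odd function of the signs of the neurons in $B_c^*$, because $F_{c,d}$ is odd and $W$ is symmetric. Given the positions and magnitudes, summands with disjoint sets $B_c^*$ are thus independent and centered. The overlap bound, Jensen's inequality and (11)–(13) give

$$\mathbb EE_3^2\lessapprox\sum_c\mathbb E\{\bar F_c-T_{c,d}(\mu)\}^2\lessapprox\sum_c(\mathbb Eo_c^2+v_h^2)\lessapprox\operatorname{tail}_r(N)+N^\kappa/V.$$

**Step 4: The finer scales.** Let $h<h_0$ and $\tau=\tau_h$. For real $x,x',y,y'$,

$$|S_h(x+x'+y+y')-x|\le|x'|+y^2/\tau+(|y'|-\tau/2)_++2\tau\mathbf 1\{x\ne0\}.$$

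To see this, delete $x'$ and clip $y$ and $y'$ to $[-\tau/2,\tau/2]$. Then use that $S_h$ is 1-Lipschitz and that $(|y|-\tau/2)_+\le y^2/\tau$.

Apply this inequality to the coordinates of $Z_c=A_c(\mu^c)+A_c(\mu-\mu^c)+U_c+W_c$. The number of cells with $\mu^c\ne0$ is $\lessapprox N$, and the slab bound gives $\|\lambda_c\|_V\lessapprox h^{3/2}$. By (13), the norm of the error at this scale is

$$\lessapprox h^{3/2}\Big\{\sum_c|A_c(\mu-\mu^c)|+\frac{|U|^2}\tau+\sum_k(|W_k|-\tau/2)_++N\tau\Big\}+\sum_c\|T_{c,\cdot}(\mu-\mu^c)\|_V,$$

where $k$ runs over the $O(V)$ coordinates of $W$. We bound the second moments of the terms in turn.

- The two sums over $c$ contribute $\lessapprox h^{3-K}\operatorname{tail}_r(N)\le\operatorname{tail}_r(N)$, by Cauchy–Schwarz, (11) and (12).
- The term with $U$ contributes at most $h^3v_h^4/\tau^2\lessapprox1/V$.
- The term with $W$ contributes at most $Ch^3V^2v_h^2e^{-\Lambda^2/8}\lessapprox1/V$.
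- The term $N\tau$ contributes $h^3N^2\tau^2\lessapprox N^2/V\le N^\kappa/V$.

This proves (10).

**Step 5: The choice of $N$.** Take $\delta$ small enough that the factor hidden in (10) is at most $CV^{\varepsilon/2}$. Consider the powers of two in $[1,2V^{1/\kappa}]$, and let $N_\circ$ be the smallest with $\operatorname{tail}_r(N_\circ)\le N_\circ^\kappa/V$. It exists because $\operatorname{tail}_r\le1$. Since $\operatorname{tail}_r$ is nonincreasing, treating $N\ge N_\circ/2$ and $N<N_\circ/2$ separately gives $N_\circ^\kappa/V\le2^\kappa\mathcal E_r$. The estimator (3) is odd, so (10) and Lemma 1 prove (4) with $N=N_\circ$.

For the data-driven choice, we use Lepski's rule [20] on the same grid. Put $b_N^2=V^\varepsilon N^\kappa/(MV)$. Let $\hat N$ be the smallest $N$ such that

$$\|\Pi(\tilde\beta_N-\tilde\beta_{N'})\|_V\le2b_{N'}\quad\text{for all }N'\ge N.$$

Note that $\Pi(\tilde\beta_N-\tilde\beta_{N'})=\bar e_N-\bar e_{N'}$. By Markov's inequality, with probability at least $1-CV^{-\varepsilon/2}\log V$ we have $\|\bar e_N\|_V\le b_N$ for all $N\ge N_\circ$. On this event $\hat N\le N_\circ$ and $\|\bar e_{\hat N}\|_V\le3b_{N_\circ}$. Lemma 1 gives the claim.

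Finally, $\mathcal E\le\mathcal E_r$ is immediate. For $N'=\lceil NV^{1/r}\rceil$ we have $\operatorname{tail}_r(N')\le\sum_{j>N}s_j^2+1/V$, which gives $\mathcal E_r\le CV^{\kappa/r}\mathcal E$. ∎

## S4 Proof of Theorem 2

In this section, unsubscripted norms and inner products of images are averages over all $V'\asymp V$ voxels of $\mathcal D$. Put $\Sigma=\int\varphi_w\otimes\varphi_w\,d\pi$. For a bounded operator $S$ from a Hilbert space to the space of images, and $\lambda>0$, the ridge regression identity is

$$\langle f,(SS^*+\lambda)^{-1}f\rangle=\min_k\{\|k\|^2+\lambda^{-1}\|f-Sk\|^2\}. \tag{14}$$

**Step 1: Representing $\phi$.** We have $|d|<4$ on $\mathcal D$, so $\varphi_w(d)=\omega^\top d-b$ when $b\le-4$. Integrating over such $w$ against $1$ and against the coordinates of $\omega$ represents every affine function as $\int k(w)\varphi_w\,d\pi$. Here $k$ is bounded by a constant times the size of the coefficients.

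Fourier inversion in polar coordinates gives $\phi(d)=\int f_\omega(\omega^\top d)\,d\omega$, where $f_\omega$, $f'_\omega$ and $f''_\omega$ are uniformly bounded. On $[-6,6]$, the function $f_\omega(x)$ is an affine function plus $\int_{-6}^6f''_\omega(b)(x-b)_+\,db$. Hence $\phi=\int k\varphi_w\,d\pi$ on $\mathcal D$ for a bounded $k$. By (14),

$$\langle\phi,(\Sigma+\lambda)^{-1}\phi\rangle\le C\qquad\text{for all }\lambda>0. \tag{15}$$

**Step 2: The leverage of a neuron.** For $1/n\le h\le1/2$ and $\lambda=h^{K+3}$, we claim that

$$\langle\varphi_w,(\Sigma+\lambda)^{-1}\varphi_w\rangle\le Ch^{-K}. \tag{16}$$

If $|b|\ge4$, then $\varphi_w$ is affine on $\mathcal D$ and Step 1 applies. Otherwise, draw $\omega'$ uniformly from the cap $|\omega'-\omega|\le h$. Then $\mathbb E\omega'=m_h\omega$, with $1-h^2/2\le m_h\le1$. Independently, draw $b'$ uniformly from $[m_hb-h,m_hb+h]$.

The law of $w'=(\omega',b')$ has density at most $Ch^{-K}$ with respect to $\pi$. The function $m_h^{-1}\mathbb E\varphi_{w'}$ equals $\varphi_w$ outside a slab of width $Ch$, and differs from it by $O(h)$ inside. The squared error is thus at most $Ch^3$, and (14) gives (16).

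**Step 3: Approximation by $N$ random neurons.** Let $C_1$ be a large constant, and suppose $8C_1\log V\le N\le V^{1/\kappa}$. Take $h=(C_1\log V/N)^{1/K}$ and $\lambda=h^{K+3}$. For independent $w_1,\dots,w_N\sim\pi$, put $\hat\Sigma=N^{-1}\sum_j\varphi_{w_j}\otimes\varphi_{w_j}$ and

$$X_j=N^{-1}(\Sigma+\lambda)^{-1/2}(\varphi_{w_j}\otimes\varphi_{w_j}+\lambda)(\Sigma+\lambda)^{-1/2}.$$

These matrices are independent and positive semidefinite, with $\sum_j\mathbb EX_j=I$. By (16), their norms are at most $R_0=C/(C_1\log V)$. The matrix Chernoff inequality [21] gives

$$\Pr\Big\{\lambda_{\min}\Big(\sum_jX_j\Big)\le\tfrac12\Big\}\le V'e^{-1/(8R_0)}\le1/V.$$

Outside this event, $\langle\phi,(\hat\Sigma+\lambda)^{-1}\phi\rangle\le C$ by (15). On it, the same quantity is at most $C/\lambda\le CV$. Its expectation is therefore bounded. By (14), there are coefficients $k_j$, depending on the sampled neurons, with

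$$\mathbb E\sum_{j\le N}k_j^2\le\frac CN,\qquad\mathbb E\Big\|\phi-\sum_{j\le N}k_j\varphi_{w_j}\Big\|^2\le C\Big(\frac{\log V}N\Big)^\kappa. \tag{17}$$

**Step 4: The information in one subject.** Reveal all the $w_{mj}$, which can only decrease the minimax risk. The images are then conditionally Gaussian. By (14), the Kullback–Leibler divergence between parameters $\theta$ and $0$ is at most $CM\theta^2\mathcal I$, where

$$\mathcal I=\mathbb E\min_k\Big\{\sum_j\frac{k_j^2}{s_j^2}+\frac{V'}{\sigma^2}\Big\|\phi-\sum_jk_j\varphi_{w_{1j}}\Big\|^2\Big\}.$$

Indices with $s_j=0$ are left out. We claim that $\mathcal I\le C(\log V)^\kappa/\mathcal E$.

Let $N+1$ be the smallest positive integer $N'$ with $\sum_{j>N'}s_j^2\le N'^\kappa/V$. Then $\mathcal E\le2(N+1)^\kappa/V$. If $N<8C_1\log V$, the choice $k=0$ proves the claim. Otherwise,

$$1\ge\sum_{j>N}s_j^2>N^\kappa/V,$$

so Step 3 applies.

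Split the indices into consecutive blocks of length $N$. In block $i$ we have $s_j\ge s_{iN}$. Monotonicity also gives

$$\bar s:=\sum_{i\ge1}s_{iN}^2\ge N^{-1}\sum_{j>N}s_j^2.$$

In block $i$, use the coefficients from (17) multiplied by $s_{iN}^2/\bar s$. These multipliers sum to one, so by convexity the approximation bound in (17) is preserved. The expected coefficient cost is at most

$$\sum_{i:\,s_{iN}>0}\frac{s_{iN}^4}{\bar s^2}\,\frac{C}{Ns_{iN}^2}=\frac{C}{N\bar s}\le\frac{CV}{N^\kappa}.$$

Thus $\mathcal I\le CV(\log V/N)^\kappa$, which proves the claim.

**Step 5: Testing.** Take $\theta^2=c_0\mathcal E/\{M(\log V)^\kappa\}$, with $c_0$ small enough that $\theta\le1$ and the divergence is at most $1/2$. Le Cam's two-point bound [18] gives a maximal risk of at least a constant times $\theta^2\|\phi\|_V^2$. Since $\|\phi\|_V$ is bounded below, the first statement follows.

The risk of a linear estimator depends only on the first two moments of the data. We may therefore replace the individual effects by Gaussian fields with covariance $(\sum_js_j^2)\Sigma$. In that model, (15) bounds the divergence by $CM\theta^2/\sum_js_j^2$. The same two-point argument gives the second statement. ∎

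## S5 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* By Lemma 1, it suffices to construct an odd $\hat\alpha$ in each batch with

$$\mathbb E\|\Pi(\hat\alpha-\bar\alpha_0)\|_V^2\le CV^{\varepsilon-1}A_0^4p_0.$$

Put $k=\lceil A_0V^{\varepsilon/5}\rceil$. If $k>n/4$, the right side exceeds a constant and $\hat\alpha=0$ suffices. Otherwise, cover $\mathcal D_0$ by all its subcubes $I$ of side $2/k$ with corners in $k^{-1}\mathbb Z^K$.

We first show that every image $f$ satisfies

$$\|\Pi f\|_V^2\le Ck^4\sum_Ie_I^2,\qquad e_I=\min_{\ell\text{ affine}}\|(f-\ell)\mathbf 1_I\|_V. \tag{18}$$

Let $\ell_I$ attain the minimum, and identify it with its coefficient vector. Neighboring cubes overlap in a box whose sides are at least $1/k\ge4/n$. Hence $|\ell_I-\ell_{I'}|^2\le Ck^{K+2}(e_I^2+e_{I'}^2)$. Let $\bar\ell$ be the average of the $\ell_I$. The Poincaré inequality on the grid graph of cubes gives

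$$\sum_I|\ell_I-\bar\ell|^2\le Ck^2\sum_{I\sim I'}|\ell_I-\ell_{I'}|^2\le Ck^{K+4}\sum_Ie_I^2.$$

Each cube contains a fraction $O(k^{-K})$ of the voxels, so $\|f-\bar\ell\|_V^2\le Ck^4\sum_Ie_I^2$. This proves (18).

Consider tuples $(f_0,\dots,f_{2r})$ in which $f_g$ is a combination, with coefficients $(\xi_m)_{m\in g}$, of functions in the given class. Call a tuple *admissible* if, on each cube $I$, at most $r$ of its components are not affine. By independence and (5), the true tuple is inadmissible with probability at most

$$Ck^K(A_0/k)^{r+1}\le C/V.$$

The covering bound for pseudo-dimension [22, Theorem 12.2] gives a set of at most $\exp(Cp_0\log V)$ admissible tuples that approximates every admissible tuple within $1/V$ at all voxels. Choose $(\hat f_g)$ in this set to minimize

$$\sum_{g\ge1}\|\bar y_0-\bar y_g-f_0+f_g\|_V^2.$$

Put $D_g=\hat f_g-\bar\alpha_g$. Repeat the argument for (7), with the Gaussian maximum taken over pairs of tuples. It shows that the expectation of $\sum_g\|D_0-D_g\|_V^2$, restricted to the event that the truth is admissible, is at most $Cp_0\log V/V$.

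On that event, each cube has an index $g$ for which both $\hat f_g$ and $\bar\alpha_g$ are affine there. The local error $e_I$ of $D_0$ is then at most $\|(D_0-D_g)\mathbf 1_I\|_V$. Off that event, $D_0$ is bounded. By (18),

$$\mathbb E\|\Pi D_0\|_V^2\le Ck^4p_0\log V/V\le CV^{\varepsilon-1}A_0^4p_0.$$

Finally, regard $\hat f_0$ as a function of the vector $y$ of differences, and put $\hat\alpha(y)=\{\hat f_0(y)-\hat f_0(-y)\}/2$. This is odd, and it obeys the same bound by symmetry and convexity. ∎

*Proof of Corollary 4.* A sign error at $d$ implies $|\hat\beta_q(d)-\beta_q(d)|\ge\rho_0$. The fraction of sign errors is therefore at most $\|\hat\beta_q-\beta_q\|_V^2/\rho_0^2$, and Markov's inequality gives the result. ∎
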